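# FIFO anomaly is typical on a randomly interrupted loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fornai and Iványi [2] obtained arbitrarily large FIFO anomaly ratios by placing a specially constructed prefix before a loop. We ask what happens when random references replace the construction. Let the memories have $m<M$ frames, put $n=M+1$ and $d=n-m$, and interrupt a loop over $n$ pages after its first round by $T$ independent uniform references to these pages. We prove that the limiting anomaly ratio is always an integer. If $\min(T/n,n/d)\to\infty$, then the ratio has the order of this minimum with probability tending to 1. If also $Td/n^2\to\infty$, then it is asymptotically one half of the general upper bound $M/(M-m+1)$.

## 1 Introduction

We consider demand paging with the set of pages $A=\{1,2,\ldots,n\}$ and a memory of $m<n$ frames. The **control state** of FIFO (First In First Out) is the list of the pages in the memory, oldest first. A reference to a listed page changes nothing. A reference to an absent page is a **fault**: the page is appended to the list, and if the memory was full, the first page of the list is replaced. The memory starts empty unless a control state is specified. When it is full, $d=n-m$ pages are absent.

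Let $f(R,m)$ be the number of faults of FIFO on the reference string $R$. For $m<M$ the **anomaly ratio** is $f(R,M)/f(R,m)$. If $R$ is infinite and $R_k$ is its prefix of length $k$, then the anomaly ratio is $\lim f(R_k,M)/f(R_k,m)$ and the **paging rate** is $\lim f(R_k,m)/k$. These limits will exist in all our cases. We write $V=(1,2,\ldots,n)$ and call $C=VVV\ldots$ the **loop**. Each copy of $V$ is a **round**.

Belady, Nelson and Shedler [1] showed that the anomaly ratio can exceed 1. Independent references alone cause no anomaly in the long run, since the stationary paging rate is then nonincreasing in the memory size [9].

Reineke and Grund [6] studied the worst-case influence of the initial state on FIFO. Reineke and Salinger [7] used two control states with paging rates $1$ and $1/m$ on a loop over $m+1$ pages. We determine the paging rate of every control state on a loop of any length, and then study the states left by random references.

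Our calculation connects FIFO with replacement selection, the method used to form runs in external sorting. On random input its runs have, asymptotically, twice the length of the buffer on average [3], [5, Section 5.4.1]. This classical fact is the origin of our factor $1/2$.

Apart from the order of the absent pages, random faults perform the bottom-to-top card shuffle. Jonasson [4] proved that for $2\le d=o(n)$ this shuffle needs order $(n^3/d^2)\log n$ steps to mix. We obtain the factor $1/2$ long before that, as soon as the number of faults is large compared with $n$.

We write $\mathbf P$ and $\mathbf E$ for probability and expectation, and $\mathbf 1[\cdot]$ for an indicator. "With high probability" means with probability tending to 1. In asymptotic statements all parameters may vary together.

## 2 Classical example and results

The example of [2] has $m=5$, $M=6$ and $n=7$. A prefix beginning with $V$ leaves the control state $(7,3,6,2,5)$ in the small memory and $(2,3,4,5,6,7)$ in the large one. On the subsequent loop the paging rates are $1/3$ and $1$, so the anomaly ratio is 3. An algorithm that steers the small memory into a prescribed state gives the following generalization.

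**Theorem 1** [2] *If $n\ge5$ is odd, $m=n-2$ and $M=n-1$, then there is a finite string $U$ such that the anomaly ratio of $UC$ is $(n-1)/2$.*

Sleator and Tarjan compared FIFO with the optimal replacement algorithm in a smaller memory. Their inequality implies the next bound.

**Theorem 2** [8] *If $m<M$ and $R$ is finite, then*
$$f(R,M)\le \frac{M}{M-m+1}\,f(R,m)+m .$$

The control state used in Theorem 1 is an arithmetic progression modulo $n$. This leaves open whether large anomalies depend on such special states.

**Question.** *Let $n=M+1$ and let $X$ be a uniformly random word in $A^T$. How large is the anomaly ratio of $VXC$, and how long must $X$ be to make it large?*

This string describes a program that initializes an array, accesses it at random for a while, and then scans it repeatedly.

## 3 Paging rate on the loop

In this section the loop is executed from an arbitrary control state $q=(a_1,\ldots,a_m)$. Choose numbers $0<x(1)<\cdots<x(n)<1$ and let page $a$ be referenced at the times $x(a),x(a)+1,x(a)+2,\ldots$. The choice does not affect the order of the references.

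Let $\tau_1<\tau_2<\cdots$ be the times of the faults. Fault $t$ loads a page $y_t$ and replaces a page $a_t$, where $a_{t+m}=y_t$. The **due time** of an absent page is the time of its next reference. Every due time is the time of a fault. Initially the $d$ due times lie in $(0,1)$. After fault $t$ they lie in $(\tau_t,\tau_t+1)$, and the smallest is $\tau_{t+1}$. Therefore
$$\tau_d<1,\qquad \tau_{t+d}<\tau_t+1\quad(t\ge1). \tag{1}$$

The absent pages thus act as the buffer of replacement selection, with input $a_1,a_2,\ldots$ and output $y_1,y_2,\ldots$. In particular, $y_t$ is determined by the initially absent pages and $a_1,\ldots,a_{t-1}$. Here, however, the output returns as input after $m$ steps.

Put $s_t=\lceil\tau_{t+m}-\tau_t\rceil$. The difference is not an integer, since $y_{t+m}\ne y_t$. Hence the next fault on page $y_t$ occurs at time $\tau_t+s_t$.

**Lemma 3** *a) The sequence $s_t$ is nonincreasing and has a constant value $J=J(q)$ for $t\ge d$. Moreover, $J\in\{s_1,s_1-1\}$.*

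*b) The paging rate is $1/J$, and $1\le J\le(n-1)/d$. The first $k$ rounds cause at most $d-1+n\lceil k/J\rceil$ faults.*

**Proof.** Since $\tau_{t+m+1}\le\tau_t+s_t<\tau_{t+1}+s_t$, we have $s_{t+1}\le s_t$.

Suppose that $s_t=\cdots=s_{t+d-1}=s$. The faults $t+m,\ldots,t+m+d-1$ create the due times $\tau_t+s<\cdots<\tau_{t+d-1}+s$. After these faults, either the first of those times has been reached, or they are precisely the $d$ current due times. In both cases (1) gives
$$\tau_{t+m+d}\ge\tau_t+s>\tau_{t+d}+s-1 .$$
Thus $s_{t+d}=s$. By induction, the sequence stays constant after any $d$ consecutive equal values.

Suppose now that $s_{t+1}<s_t=s$. For $1\le i\le d$ we have
$$\tau_{t+m+i}>\tau_{t+m}>\tau_t+s-1>\tau_{t+i}+s-2,$$
so $s_{t+1}=\cdots=s_{t+d}=s-1$. Consequently there is at most one decrease. It has size 1 and occurs within the first $d$ terms. This proves a).

Every page is loaded infinitely often. From fault $d$ onwards, consecutive faults on the same page are exactly $J$ rounds apart. This gives the paging rate and the bound for $k$ rounds. By (1), the $n-1$ references following any fault contain at least $d$ faults, so $1/J\ge d/(n-1)$. □

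Call fault $t$ a **descent** if $a_t<y_t$. Let $D=D(q)$ be the number of descents among the first $m$ faults.

**Lemma 4** *We have $\lfloor\tau_{m+1}\rfloor=\lfloor D/d\rfloor$ and $\bigl|J-\lfloor D/d\rfloor\bigr|\le1$.*

**Proof.** Fault $t$ exchanges the due time $\tau_t$ for the due time of $a_t$. The integer part increases by 1 at a descent and is otherwise unchanged. After $m$ faults, the integer parts of the due times therefore sum to $D$.

Put $k=\lfloor\tau_{m+1}\rfloor$. Each of these integer parts is $k$ or $k+1$, and at least one is $k$. Hence $\lfloor D/d\rfloor=k$. Since $0<\tau_1<1$, we have $s_1\in\{k,k+1\}$, and Lemma 3 finishes the proof. □

For $q=(7,3,6,2,5)$ and $n=7$, the first five loaded pages are $1,4,7,3,6$. Here $d=2$, $D=4$ and $J=3$.

## 4 Uniformly random control state

First we consider a control state chosen uniformly from all ordered $m$-tuples of distinct pages.

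**Theorem 5** *Let $q$ be uniformly random.*

*a) One can couple $q$ with a sum $W_n$ of $n$ independent uniform variables on $(0,1)$ so that $|J-W_n/d|<3$. In particular, if $n\to\infty$ and $d=o(\sqrt n)$, then $(dJ-n/2)/\sqrt{n/12}$ converges in distribution to the standard normal law.*

*b) There are numbers $1=\delta_0>\delta_1>\delta_2>\cdots$ tending to $0$ with the following property. If $n\to\infty$ and $d/n\to\delta\in(\delta_j,\delta_{j-1})$, then the paging rate on $C$ is $1/j$ with high probability. For $j\ge1$ they are determined by $\gamma(\delta_j)=j$, with $\gamma$ given in (3) below. The first is $\delta_1\approx0.347$.*

**Proof.** a) Take $x(1),\ldots,x(n)$ to be the order statistics of $n$ independent uniform variables, independently of $q$. List the absent pages in random order. Their $x$-values and $x(a_1),\ldots,x(a_m)$ are then independent and uniform.

The value $x(y_t)$ is determined by the initial due times and $x(a_1),\ldots,x(a_{t-1})$. Hence the numbers
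$$w_t=\bigl(x(a_t)-x(y_t)\bigr)\bmod1\qquad(1\le t\le m)$$
are independent, uniform, and independent of the initial due times. Fault $t$ adds $w_t$ to the smallest due time. After $m$ faults, the sum $W_n$ of the due times is therefore a sum of $n$ independent uniform variables. The proof of Lemma 4 gives $D\le W_n<D+d$. That lemma and the central limit theorem yield a).

b) Let $b_1<\cdots<b_d$ be the due times after fault $m$. We first show that every control state satisfies
$$J=\Bigl\lceil\min_{1\le t\le d}(b_t-\tau_t)\Bigr\rceil. \tag{2}$$
Put $s=s_1=\lceil b_1-\tau_1\rceil$. By (1), all differences in (2) exceed $s-2$. By Lemma 3, it suffices to prove that $J=s$ exactly when all of them exceed $s-1$.

If $J=s$, then $b_t\ge\tau_{m+t}>\tau_t+s-1$. Conversely, assume that all differences exceed $s-1$ and that $s_1=\cdots=s_{t-1}=s$, where $2\le t\le d$. The times of faults $m+1,\ldots,m+t$ are among $b_1,\ldots,b_d$ and $\tau_1+s,\ldots,\tau_{t-1}+s$. Thus
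$$\tau_{m+t}\ge\min(b_t,\tau_1+s)>\tau_t+s-1,$$
so $s_t=s$. Induction gives $J=s_d=s$ and proves (2).

By the proof of a), up to fault $m$ the due times can be generated by $d$ independent renewal processes with uniform increments. The times $\tau_1,\ldots,\tau_{m+1}$ are the first $m+1$ positive points of their union. The numbers $b_t$ are the first points after $\tau_m$ of the individual processes.

The expected number of points of one process in $[0,v]$, counting the origin, is the classical renewal function
$$H(v)=\sum_{0\le k\le v}\frac{(-1)^k(v-k)^k e^{v-k}}{k!}.$$
It is continuous and strictly increasing for $v\ge0$, and equals $e^v$ on $[0,1]$. Put $H(v)=0$ for $v<0$.

Conditioning on the last point before $v$ shows that the first point after $v>0$ has the positive density $H(v)-H(u-1)$ on $v<u<v+1$. Let $Q_v:[0,1]\to[v,v+1]$ be the inverse of its distribution function. For $v\le y\le v+1$, its tail probability is
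$$\int_y^{v+1}\bigl(H(v)-H(u-1)\bigr)\,du .$$
This shows that $Q_v(\alpha)$ is jointly continuous and strictly increasing in $v$. Define
$$\gamma(\delta)=\min_{0\le\alpha\le1}\bigl(Q_v(\alpha)-\ln(1+\alpha)\bigr),\qquad\text{where } H(v)=1/\delta. \tag{3}$$
The function $\gamma$ is continuous and strictly decreasing on $(0,1)$, and $v-\ln2\le\gamma(\delta)\le v$. Thus the numbers $\delta_j$ exist, are unique, and decrease to zero.

Let $d/n\to\delta$. The law of large numbers gives $\tau_m,\tau_{m+1}\to v$ in probability. If $\delta>1/e$, then $v<1$. Hence $\gamma(\delta)<1$, and $J=s_1=1$ with high probability, as required.

If $\delta\le1/e$, then eventually $d\le m$. The law of large numbers and monotonicity give
$$\max_{t\le d}\bigl|\tau_t-\ln(1+t/d)\bigr|\to0$$
in probability. When $|\tau_m-v|<\varepsilon$, the first point of each process after $\tau_m$ lies between its first points after $v-\varepsilon$ and after $v+\varepsilon$. The Glivenko–Cantelli theorem and the continuity of $Q$ therefore give $\max_{t\le d}|b_t-Q_v(t/d)|\to0$ in probability. So the minimum in (2) tends to $\gamma(\delta)$. Since $J\ge1$, the assertion on the paging rate follows.

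It remains to calculate $\delta_1$. Take $v=1+\theta$ with $0\le\theta\le1/5$, so that $H(v)=e^\theta(e-\theta)$. Substituting $\alpha=e^z-1$ in (3), we find that $\gamma\ge1$ is equivalent to
$$(z-\theta)H(v)-e^z+e^\theta\le e^z-1\qquad(\theta\le z\le\ln2).$$
The right side minus the left side is smallest when $2e^z=H(v)$. The minimum is zero when
$$(e-\theta)\Bigl(1-\ln\frac{e-\theta}{2}\Bigr)=1+e^{-\theta}.$$
This gives $\theta\approx0.093$ and $\delta_1=e^{-\theta}/(e-\theta)\approx0.347$. □

Thus the familiar paging rate 1 of FIFO on a long loop becomes exceptional among control states when the memory holds a fixed fraction of the pages exceeding $1-\delta_1\approx0.653$.

## 5 Anomaly is typical

A short random word does not produce a nearly uniform control state, so different arguments are needed. Throughout this section $d\ge2$. Let $q=(a_1,\ldots,a_m)$ be the result of executing a uniformly random $X\in A^T$ from a fixed full control state $q_0$. The quantities $J$ and $D$ refer to the subsequent execution of $C$.

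The number $F$ of faults during $X$ is binomial with parameters $T$ and $d/n$. Given $F$, each of these faults loads a uniformly chosen absent page, conditionally on the preceding faults.

**Lemma 6** *Let $q_0$ be arbitrary, condition on $F$, and put $b=\lfloor\min(F,m)/(4d)\rfloor$. If $b\ge1$, then $J\ge b/512-2$ with probability at least $1-2^{14}/b$.*

**Proof.** Divide the last $4db$ faults of $X$ into $b$ blocks of $4d$ faults. Since $4d\le m$, the pages replaced by the first $3d$ faults of a block are known at its beginning. Call the $d$ smallest of them *low* and the other $2d$ *high*. A low page is *late* if it is loaded again during the last $d$ faults of that block.

Conditionally on the preceding blocks, each low page is late with probability at least
$$(1-1/d)^{3d}\bigl(1-(1-1/d)^d\bigr)\ge1/128 .$$
Let $L$ be the total number of late pages. Then $L/d$ is a sum of $b$ variables in $[0,1]$, each with conditional mean at least $1/128$. Subtracting these means gives martingale differences with variances at most $1/4$. Chebyshev's inequality yields
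$$\mathbf P(L/d<b/256)\le2^{14}/b .$$

We claim that $L\le2D$. The pages loaded in one block occupy an interval $I$ of positions of $q$. Let $a_t$, $t\in I$, be a late page of that block. It was absent after the first $3d$ faults of the block, so at most $d-1$ high pages were absent then. Thus at least $d+1$ pages larger than $a_t$ precede it within $I$.

Now execute $C$. By fault $t$ all these larger pages have been replaced, and only $d$ pages can be absent. Hence $y_u>a_t$ for some $u\in I$ with $u\le t$. If all faults with indices in $I$ occur in the same round, then $y_t\ge y_u>a_t$, and fault $t$ is a descent.

By Lemma 4, at most $\lfloor\tau_m\rfloor\le D/d$ of the intervals extend over more than one round. Each contains at most $d$ late pages. This proves $L\le D+D$. Finally, $J\ge D/d-2$. □

The next lemma says that two nearby entries of $q$ can be exchanged with little change in the distribution of the whole state. The description of a shuffled card by a random walk is also used in [4].

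**Lemma 7** *Let $q_0$ be arbitrary, $r=Td/n^2\ge4$ and $k=\lfloor r/4\rfloor$. Let $1\le i<j\le m$. Suppose that $|\varphi(q)|\le1$ and that $\varphi$ changes sign when $a_i$ and $a_j$ are exchanged. Then*
$$|\mathbf E\varphi(q)|\le\frac{3(j-i)}{d\sqrt k}+\frac2k .$$

**Proof.** List the absent pages after the control state, in the *outer* positions $m+1,\ldots,n$. This gives a bijection $\pi$ from positions to pages. A random fault changes $\pi$ into $\pi\sigma\kappa$. Here $\kappa$ is the cyclic shift $u\mapsto u+1$, and $\sigma$ is an independent uniform permutation of the outer positions. The final arrangement is
$$\pi_0\sigma_1\kappa\,\sigma_2\kappa\cdots\sigma_F\kappa .$$

Put tokens at $i$ and $j$ and apply these maps from the right. One step consists of $\kappa$ followed by one $\sigma$. The tokens *meet* if both occupy outer positions in the same step.

At their first meeting, precede the permutation $\sigma$ of that step by the transposition of their positions. This operation is a probability-preserving involution on the event that they meet within $F$ steps. It exchanges $a_i$ and $a_j$ and leaves every other entry unchanged. Hence $|\mathbf E\varphi|$ is at most the probability that the tokens do not meet within $F$ steps.

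Continue the steps indefinitely, independently of $F$. Before the meeting, each $\sigma$ acts on at most one token. The meeting time therefore has the same distribution as for two independent tokens. Such a token visits the outer positions for a geometric number of steps, with values $1,2,\ldots$ and mean $d$. Between visits it spends exactly $m$ steps in the other positions.

Let $G_l$ and $G'_l$ be the lengths of the $l$-th visits of the tokens starting at $j$ and $i$, respectively. Put $s=j-i$. The lag between the beginnings of their $(l+1)$-st visits is
$$Z_l=s+\sum_{h=1}^{l}(G'_h-G_h).$$
As long as corresponding visits have not overlapped, the lag stays positive, and the $l$-th visits overlap exactly when $G_l>Z_{l-1}$. At the first overlap, $G_l-Z_{l-1}$ is again geometric. Thus $Z_l$ and all later lags are conditionally symmetric about zero.

Put $Y=Z_k-s$. As $Y$ is symmetric, the probability of no overlap in the first $k$ pairs of visits equals
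$$\mathbf E\,\operatorname{sign}Z_k=\mathbf P(-s<Y\le s).$$
Fourier inversion bounds the probability of any value of $Y$ by
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{du}{\bigl(1+4d(d-1)\sin^2(u/2)\bigr)^k}
\le\frac1{2\pi}\int_{-\infty}^{\infty}\frac{du}{1+4kd(d-1)u^2/\pi^2}
=\frac{\pi}{4\sqrt{kd(d-1)}}.$$
The probability of no overlap is therefore at most $3s/(d\sqrt k)$.

The $k$-th visit of the token starting at $j$ ends by step $km+G_1+\cdots+G_k$. This variable has mean $kn$ and variance at most $kd^2$, so it exceeds $2kn$ with probability at most $1/k$. Also $\mathbf EF=rn\ge4kn$, and hence $\mathbf P(F<2kn)\le4/\mathbf EF\le1/k$. Adding the three bounds proves the lemma. □

**Lemma 8** *For every $q_0$ and $T\ge1$, with $r=Td/n^2$,*
$$\mathbf E\Bigl|\frac{dJ}{n}-\frac12\Bigr|=O\bigl(r^{-1/6}+(d/n)^{1/3}\bigr),$$
*where the implied constant is absolute.*

**Proof.** Since $0<dJ/n<1$, we may assume $r\ge4$ and $n\ge8d$. Put
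$$K=\bigl\lfloor\min\bigl(r^{1/6},(n/d)^{1/3}\bigr)\bigr\rfloor,\quad S=Kd,\quad m'=m-S,\quad \varepsilon=\frac{5K}{\sqrt{\lfloor r/4\rfloor}}.$$
Then $S\le n/4$, and the bound of Lemma 7 is at most $\varepsilon$ for $j-i\le S$. For $1\le t\le m'$ define
$$h_t(z)=\frac1S\sum_{s=1}^{S}\mathbf 1[a_{t+s}<z],\qquad
\xi_t=\mathbf 1[a_t<y_t]-h_t(y_t),\qquad
\eta_t=h_t(a_t)-\frac12 .$$

The variable $\xi_t$ is the average of the terms $\mathbf 1[a_t<y_t]-\mathbf 1[a_{t+s}<y_t]$. Exchanging $a_t$ and $a_{t+s}$ leaves $y_t$ unchanged, so it changes the sign of the $s$-th term. If $u<t-S$, it also leaves $\xi_u$ unchanged. Lemma 7 gives $|\mathbf E\xi_u\xi_t|\le\varepsilon$.

The same argument applies to $\eta_t$, whose terms are $\mathbf 1[a_{t+s}<a_t]-1/2$. At most $3Sn$ pairs of indices have distance at most $S$. Therefore
$$\mathbf E\Bigl(\sum_t\xi_t\Bigr)^2\le3Sn+\varepsilon n^2,\qquad
\mathbf E\Bigl(\sum_t\eta_t\Bigr)^2\le3Sn+\varepsilon n^2. \tag{4}$$

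The pages $y_1,\ldots,y_{m'}$ are distinct. Apart from at most $d$ initially absent pages, each has the form $y_t=a_{u(t)}$ with $u(t)<t$. Such a page is absent after faults $u(t),\ldots,t-1$. Since $d$ pages are absent at a time, $\sum(t-u(t))\le dn$. Moreover, $|h_t(z)-h_u(z)|\le|t-u|/S$. Matching $t$ with $u(t)$ now gives
$$\Bigl|\sum_{t\le m'}h_t(y_t)-\sum_{u\le m'}h_u(a_u)\Bigr|\le\frac nK+d .$$

The last $S$ indices contribute between $0$ and $S$ descents, and $m'=n-S-d$. Consequently
$$|D-n/2|\le\Bigl|\sum_t\xi_t\Bigr|+\Bigl|\sum_t\eta_t\Bigr|+\frac nK+2S .$$
Using (4) and $|dJ-D|\le2d$, we obtain
$$\mathbf E\Bigl|\frac{dJ}n-\frac12\Bigr|\le2\sqrt{\frac{3Kd}n+\varepsilon}+\frac1K+\frac{4Kd}n .$$
Here $Kd/n\le(d/n)^{2/3}$, $\varepsilon=O(r^{-1/3})$ and $1/K\le2\max(r^{-1/6},(d/n)^{1/3})$. □

**Lemma 9** *Let $q_0=(d+1,\ldots,n)$, the state produced by $V$.*

*a) We always have $D\le F$.*

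*b) If $d=2$, $T/n\to\infty$ and $T\le n^2/3$, then $D/F\to1/6$ in probability.*

**Proof.** a) We may assume $F<m$. Then
$$q=(d+F+1,\ldots,n,z_1,\ldots,z_F),$$
where $z_1,\ldots,z_F$ are the pages loaded during $X$. The first $m-F$ entries increase and exceed every absent page. Hence none of the first $m-F$ faults of $C$ is a descent.

b) Here $F\to\infty$ in probability, and $F\le m-2$ with high probability. Each fault of $X$ loads the smaller or the larger absent page with probability $1/2$. Cut the sequence $z$ after each choice of the smaller page. A complete segment beginning at index $k$ and having length $l$ is
$$(k+1,k+2,\ldots,k+l-1,k).$$
Thus $z$ is the beginning of an infinite sequence of such segments, independent of $F$, whose lengths are independent and equal $l$ with probability $2^{-l}$.

Let $k$ be the first index of a segment. Call the execution of $C$ *fresh at $k$* if $z_k,z_{k+1}$ are absent and due in the same round, and $z_{k+2}$ is next to be replaced. After $m-F$ faults of $C$, the absent pages are $n-1$ and $n$. Two descents then make the execution fresh at 1.

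Suppose that it is fresh at $k$. If this segment has length $l\le2$, its pages are loaded without a descent, and the execution becomes fresh at $k+l$.

If $l\ge3$, the pages $k+1,\ldots,k+l-2$ are loaded, and only the last of these faults is a descent. It replaces $k$, which must wait for the next round. Meanwhile the pages $k+l-1,z_{k+l},z_{k+l+1},\ldots$ are loaded in this order, each replacing its successor in the list. The next descent therefore replaces the last page $k'$ of the next segment of length at least 2. In the following round, $k$ and $k'$ are loaded without a descent, and the execution becomes fresh just after that segment.

This divides the sequence into independent, identically distributed cycles with two descents each. A cycle waits first for a segment of length at least 3 and then for one of length at least 2. It contains $4+2=6$ segments on average, and hence 12 pages by Wald's identity. The law of large numbers gives $D/F\to2/12$. □

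**Main Theorem** *Let $1\le m<M$, $n=M+1$ and $d=n-m$. For every $X\in A^T$, the anomaly ratio $\rho$ of $VXC$ exists and is an integer between $1$ and $M/d$. Let $X$ be uniformly random and put $\lambda=\min(T/n,n/d)$.*

*a) We have $\mathbf E\rho\le1+\lambda$. If $\lambda\to\infty$, then $\lambda/5000\le\rho\le2\lambda$ with high probability. In particular, $\rho\to\infty$ in probability if and only if $\lambda\to\infty$.*

*b) If $n/d\to\infty$ and $Td/n^2\to\infty$, then in probability*
$$\rho\cdot\frac{M-m+1}{M}\longrightarrow\frac12 .$$

*c) If $M=m+1$, $T/n\to\infty$ and $T\le n^2/3$, then $\rho\,n/T\to1/6$ in probability.*

**Proof.** As in [2], the large memory loads the pages in cyclic order whatever $X$ is. Indeed, after $V$ its state is $(2,\ldots,n)$, and its only absent page is always the cyclic successor of its newest page. From its first fault in $C$ onwards, every reference is a fault. Lemma 3 gives $\rho=J\le M/d$.

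By Lemmas 4 and 9, $\rho\le\min(1+F/d,\,n/d)$. Since $\mathbf EF=Td/n$, we get $\mathbf E\rho\le1+\lambda$.

If $\lambda\to\infty$, then $F/\mathbf EF\to1$ in probability and $m/n\to1$. Thus, with high probability, $\rho\le2\lambda$ and the number $b$ in Lemma 6 is at least $\lambda/8-1$. That lemma proves the lower bound in a).

Part b) follows from Lemma 8. In c), Lemmas 4 and 9 give $\rho/F\to1/12$ in probability, while $Fn/T\to2$. □

The effect appears in short finite strings as well.

**Corollary 10** *Let $m=n-2$, $M=n-1$, $T=n^2$ and $n\to\infty$. With high probability the string $VXV^n$, of length $p=2n^2+n$, has anomaly ratio at least $c\sqrt p$, where $c>0$ is an absolute constant. No string of length $p$ has anomaly ratio greater than $1+\sqrt{p/2}$ for any memory sizes.*

**Proof.** The large memory has at least $n(n-1)$ faults. By Lemma 3, the small one has at most $n+F+1+n\lceil n/J\rceil$ faults. With high probability $F\le3n$ and $J\ge n/10000$, so this number is $O(n)$.

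A string with anomaly ratio greater than 1 contains more than $M$ distinct pages, so $f(R,m)>M$. By Theorem 2, its ratio is at most $\min(M/2+1,\,p/M)\le1+\sqrt{p/2}$. □

Finally, the restriction $n=M+1$ can be removed if the random references are confined to part of the loop and continue long enough.

**Corollary 11** *Let $m+2\le M<n$ and $d=n-m$. Let $X$ consist of $T$ independent uniform references to the last $M$ pages. As $T\to\infty$ with $m,M,n$ fixed, the anomaly ratio of $VXC$ converges in distribution. Its limit $\rho_\infty$ can be coupled with a sum $W_m$ of $m$ independent uniform variables on $(0,1)$ so that $|\rho_\infty-W_m/d|<3$.*

**Proof.** The large memory has no fault in $X$ and faults at every reference of $C$. Hence the ratio is again $J$.

In the small memory, the arrangement of the last $M$ pages performs the random walk of Lemma 7 with $M$ in place of $n$, staying in place at each hit. The group generated by its steps contains the cyclic shift and an adjacent transposition, so it is the whole symmetric group. The control state therefore converges to a uniform ordered $m$-tuple of these pages.

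For this limiting state, assign uniform order statistics $x(a)$ to the last $M$ pages and put $x(a)=0$ for the others. As in Theorem 5, the numbers
$$x(a_t)-x(y_t)+\mathbf 1[a_t<y_t]=\bigl(x(a_t)-x(y_t)\bigr)\bmod1\qquad(t\le m)$$
are independent and uniform. Let $W_m$ be their sum. Then $W_m-D$ is the sum of $x$ over the pages absent after fault $m$, minus the corresponding initial sum. Thus $|W_m-D|<d$, and Lemma 4 applies. □

For example, if the memories hold 95% and 96% of the loop, then $W_m/d\to9.5$ as $n\to\infty$. Hence $\rho_\infty\ge7$ with high probability.

## 6 Summary

On a loop that does not fit into the memory, the paging rate of FIFO is the reciprocal of an integer for every initial control state, and the first $n$ faults determine this integer.

For $m=n-2$ and $M=n-1$, the construction of [2] gives anomaly ratio about $n/2$. Almost every word of length $T$ inserted after the first round gives about $T/(6n)$ if $T/n\to\infty$ and $T\le n^2/3$, and about $n/4$ if $n\to\infty$ and $T/n^2\to\infty$. When $\lambda\to\infty$ and $Td/n^2$ stays bounded, we have determined only the order of the ratio, apart from case c) of the Main Theorem.
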